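# Single Linkage in stochastic global optimization: a short analysis by cones

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Rinnooy Kan and Timmer on the number of local searches started by Single Linkage. Suppose that the objective function is continuously differentiable and that, as they assume, a search started close to a stationary point recognizes it. Then the total number of searches is almost surely finite whenever the parameter $\sigma$ exceeds 2; the original theorem requires $\sigma>4$ for this. Their companion theorem on the minima found also receives a short proof, under their assumptions.

*Key words:* Global optimization, Single Linkage, random sampling, cones.

## 1. Introduction

Let $S\subset\mathbb{R}^n$ be a compact convex set with nonempty interior, and suppose that a smooth function $f$ is to be minimized over $S$. One may sample points uniformly from $S$ and run a *local search procedure* $P$ from each of them, but most of these searches will only rediscover known minima. *Clustering methods* save work by grouping the better sample points and searching at most once per group.

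In the *Single Linkage* method of Rinnooy Kan and Timmer (1987a), henceforth RKT, the sample in iteration $k$ has $kN$ points. Points are linked when they are no farther apart than the *critical distance*

$$r_k=\pi^{-1/2}\left(\Gamma\Big(1+\frac n2\Big)\,m(S)\,\frac{\sigma\log kN}{kN}\right)^{1/n},\tag{1}$$

where $m$ is Lebesgue measure and $\sigma>0$. The main theorem of RKT, their Theorem 8, makes two assertions. For $\sigma>2$, the probability of a search in iteration $k$ tends to 0. For $\sigma>4$, almost surely only finitely many searches are ever started. Their Theorem 12 adds that a local minimum is nevertheless found, almost surely, in each sampled component of a certain level set.

The original proof of the main theorem estimates, uniformly over a region of $S$, the volume of the part of a small ball on which $f$ is lower than at the centre. We dispense with this estimate by keeping $f$ out of the probabilistic argument. That argument only shows that sample points eventually have neighbours in certain fixed cones. The function then enters at a single point, a limit of starting points, where the mean value theorem suffices. Both assertions follow at once for $\sigma>2$. We need only a continuous gradient and RKT's assumption that $P$ recognizes a stationary point when started near it.

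Section 2 describes the method and reviews earlier work. Section 3 proves the two theorems, and shows by an example in dimension one that the constant 2 cannot be lowered. No lemma of RKT is assumed. Section 4 discusses the scope of the argument.

## 2. Single Linkage

Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable with gradient $g$. A *stationary point* is a zero of $g$ in $S$, and local minima are taken relative to $S$. The points $x_1,x_2,\dots$ are independent and uniform on $S$. We fix an integer $N\ge1$, a fraction $\gamma\in(0,1)$ and tolerances $\tau,\upsilon>0$. The set $S_\tau$ consists of the points of $S$ at distance at least $\tau$ from its boundary.

The method keeps a set $X^*$ of stationary points found so far, which is empty at first. Iteration $k$ runs as follows.

**Single Linkage**

*Step 1* (Reduce). Keep the $\lceil\gamma kN\rceil$ points among $x_1,\dots,x_{kN}$ at which $f$ is lowest. They form the *reduced sample*, and all are unclustered.

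*Step 2* (Choose a seed). End the iteration if no unclustered point remains. Otherwise take as *seed* either

(a) a local minimum in $X^*$ not yet used in this iteration, or

(b) an unclustered point $\bar x$ of lowest function value.

In case (b), apply $P$ to $\bar x$ if and only if $\bar x\in S_\tau$ and no element of $X^*$ is at distance less than $\upsilon$ from $\bar x$. The stationary points found by the search are added to $X^*$.

*Step 3* (Grow the cluster). Begin with the seed. While some unclustered point is at distance at most $r_k$ from a member of the cluster, add it. Then return to Step 2.

RKT use the known minima as seeds first. Any measurable rule for ordering the seeds and breaking ties will do here.

The following assumptions are all made by RKT. We use the first only for the main theorem, and the other two only for its companion.

**(A1)** If $P$ is started at distance less than $\upsilon$ from a stationary point, that point is added to $X^*$.

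**(A2)** Distinct stationary points are more than $2\upsilon$ apart, and all local minima lie in the interior of $S_\tau$.

**(A3)** Started from any $x\in S$, the procedure $P$ finds a local minimum that is joined to $x$ by a path in $S$ along which $f$ does not increase.

We share with RKT one observation about the method:

$$\begin{gathered}\text{if $P$ is started from $\bar x$ in iteration $k$, then there is no $j\le kN$}\\ \text{with } \|x_j-\bar x\|\le r_k \text{ and } f(x_j)<f(\bar x).\end{gathered}\tag{2}$$

Indeed, such an $x_j$ would be in the reduced sample and, by the choice of $\bar x$, already clustered. Step 3 would then have put $\bar x$ in the same cluster.

From (2), RKT proceed by splitting $S$ into a boundary strip, neighbourhoods of the stationary points, and a remainder on which $\|g\|$ is bounded away from 0. Their Lemma 7 shows that, uniformly on the remainder, asymptotically at least half of a small ball is lower than its centre. Its proof uses a bound on the Hessian, a Taylor expansion, an orthogonal change of variables and the volume of a slab. A union bound and the Borel–Cantelli lemma finish the argument.

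Later work has mostly concerned variants of the multi level method of Rinnooy Kan and Timmer (1987b). Locatelli (1998) weakens the assumptions for a non-monotonic variant. Larson and Wild (2018) treat an asynchronous variant that uses all evaluated points. Jaiswal and Larson (2021) allow noisy function values, and their proof retains both the half-ball lemma and the condition $\sigma>4$. We know of no earlier proof of the main theorem that is essentially simpler than the original one.

The tools used below are familiar elsewhere. Neighbours in cones go back at least to Stone (1977) and Yao (1982). Chaudhuri et al. (2014) use occupied half-balls to move through a sample in a prescribed direction, and Bhamidi et al. (2026) use sectors to study greedy search on random points. Applying Borel–Cantelli along blocks of sample sizes is the standard *subsequence trick* (see Penrose, 2026, Lemma 4.6). The separation of clusters in Subsection 3.2 is in the spirit of Hartigan (1981).

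## 3. Analysis of the method

### 3.1. The number of local searches

In this subsection we assume (A1) and take $r_k$ from (1) with $\sigma>2$. We shall show that almost surely only finitely many searches are started.

Let $\rho_t$ be the radius of a ball of measure $\sigma m(S)(\log t)/t$. Thus $r_k=\rho_{kN}$, and $\rho_t$ decreases to 0 for $t\ge3$. For a unit vector $v$ and $\delta>0$, consider the cone

$$K_v=\{h\in\mathbb{R}^n \mid v^{\mathrm T}h+\delta\|h\|<0\}.$$

It fills the same fraction $\beta$ of every ball centred at the origin, whatever $v$ is. As $\delta\downarrow0$ it increases to an open half-space, so that $\beta\to\frac12$. We fix $\delta$ so that $\beta\sigma>1$.

**Lemma 1.** *Let $v$ be a unit vector. With probability 1, the following holds for all sufficiently large $t$: for every $i\le t$ with $x_i\in S_\tau$, there is a $j\le t$ with $x_j-x_i\in K_v$ and $\|x_j-x_i\|\le\rho_t$.*

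**Proof.** Choose an integer $q$ with $q(\beta\sigma-1)>1$. Put $s=(l-1)^q$ and $u=l^q$, where the integer $l$ is so large that $s\ge3$ and $\rho_u<\tau$. If the assertion fails for some $t\in[s,u]$, then there is an $i\le u$ with $x_i\in S_\tau$ for which the sector

$$\{x_i+h\mid h\in K_v,\ \|h\|\le\rho_u\}$$

contains none of $x_1,\dots,x_s$. This sector lies in $S$ and fills a fraction $\beta\sigma(\log u)/u$ of it. Condition on $x_i$ and sum over $i$. The probability of a failure in $[s,u]$ is then at most

$$u\left(1-\frac{\beta\sigma\log u}{u}\right)^{s-1}\le u^{\,1-\beta\sigma(s-1)/u}=l^{-q(\beta\sigma-1)+o(1)},$$

since $(s-1)/u\to1$. This is summable over $l$, and the Borel–Cantelli lemma applies. □

Take a countable dense set $V$ of unit vectors. Almost every sample sequence satisfies the conclusion of Lemma 1 for each $v\in V$. Fix such a sequence; the rest of the argument is deterministic.

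Suppose that infinitely many searches are started. Each iteration contains finitely many, and $S$ is compact. Hence there is an infinite set of iterations $k$ with starting points $a_k\in S_\tau$ that converge to some $a\in S$. From now on $k$ runs through this set.

If $g(a)=0$, take a $k$ with $\|a_k-a\|<\upsilon$. By (A1), this search puts $a$ in $X^*$. No later search starts at distance less than $\upsilon$ from $a$, which contradicts $a_k\to a$.

If $c=\|g(a)\|>0$, choose $v\in V$ with $\|g(a)/c-v\|<\delta$. For large $k$, Lemma 1 supplies a point $a_k+h_k$ among $x_1,\dots,x_{kN}$ with $h_k\in K_v$ and $\|h_k\|\le r_k$. By the mean value theorem, $f(a_k+h_k)-f(a_k)=g(\xi_k)^{\mathrm T}h_k$ for some $\xi_k$ between the two points. Since $\xi_k\to a$, eventually $\|g(\xi_k)/c-v\|<\delta$, and then

$$f(a_k+h_k)-f(a_k)\le c\,\big(v^{\mathrm T}h_k+\delta\|h_k\|\big)<0.$$

This contradicts (2).

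So the number of searches is almost surely finite. The indicator of a search in iteration $k$ therefore tends to 0 almost surely, and by bounded convergence so does its expectation. We have obtained the following result, which contains both parts of Theorem 8 of RKT.

**Theorem 2.** *Let $f$ be continuously differentiable, assume* (A1), *and let $r_k$ be given by* (1) *with $\sigma>2$. Then, with probability 1, Single Linkage starts only finitely many local searches over all its iterations. In particular, the probability that iteration $k$ contains a local search tends to 0.* □

### 3.2. The minima that are found

We now assume (A2) and (A3) instead of (A1), and let $r_k$ be any positive sequence tending to 0. By (A2), there are finitely many stationary points, and every local minimum is one of them. Put

$$L(y)=\{x\in S\mid f(x)\le y\},\qquad \phi(y)=m(L(y))/m(S).$$

Away from the stationary points, each set $\{f=y\}$ is a hypersurface, so $\phi$ is continuous. It increases strictly on $f(S)$, because $S$ is convex and has interior points. Hence exactly one $y_\gamma$ satisfies $\phi(y_\gamma)=\gamma$. We shall show that, almost surely, every component of $L(y_\gamma)$ containing a sample point contributes a local minimum to $X^*$.

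Let $y_k$ be the largest function value in the reduced sample of iteration $k$. The strong law of large numbers, applied to the sets $L(y_\gamma\pm1/j)$, gives $y_k\to y_\gamma$ almost surely. Almost surely, too, the sample sequence is dense in $S$ and contains no stationary point. Fix a sequence with these three properties.

By (A3), each component of $L(y_\gamma)$ contains a local minimum. So there are finitely many components, all compact. Let $C$ be one that contains a sample point. Choose $\eta>0$ so small that

$$W=\{x\in S\mid d(x,C)\le2\eta\}$$

meets no other component and contains no stationary point outside $C$; here $d$ is Euclidean distance. Then $f>y_\gamma$ on $W\setminus C$. Consequently every minimizer of $f$ over $W$ lies in $C$ and is a local minimum. The sample point in $C$ is not stationary, so it is not such a minimizer, and $\min_W f<y_\gamma$.

Let $b_k$ be a lowest sample point in $W$ in iteration $k$. By density, $f(b_k)\to\min_Wf$. Thus for large $k$ we have $f(b_k)<y_\gamma$, and $b_k$ is in the reduced sample.

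The shell $\{x\in S\mid\eta\le d(x,C)\le2\eta\}$ is compact, and $f>y_\gamma$ on it. For large $k$ it therefore contains no reduced sample point. It contains no stationary point either, so once $r_k<\eta$ no cluster can cross it. Hence, for all large $k$, the seed $z_k$ of the cluster of $b_k$ lies in $W$.

If one of these seeds is of type (a), it is a local minimum in $X^*\cap W\subset C$, and we are done. Otherwise $f(z_k)\le f(b_k)<y_\gamma$ for all large $k$. Then $z_k\in C$, and a subsequence converges to a minimizer $e$ of $f$ over $W$. Since $e$ is interior to $S_\tau$, some such $z_k$ satisfies $z_k\in S_\tau$ and $\|z_k-e\|<\upsilon$.

If $P$ is applied to this $z_k$, it finds a local minimum in $C$ by (A3). If not, an element of $X^*$ is at distance less than $\upsilon$ from $z_k$, and by (A2) this element is $e$. This establishes Theorem 12 of RKT.

**Theorem 3.** *Let $f$ be continuously differentiable, assume* (A2) *and* (A3), *and let $r_k\to0$. Then, with probability 1, each component of $L(y_\gamma)$ that contains a sample point also contains a local minimum that enters $X^*$ after finitely many iterations.* □

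### 3.3. The constant 2

The following example is not needed for the two theorems. It uses a result of Lévy (1939): if $M_t$ is the largest length among the $t+1$ intervals into which $t$ independent uniform points cut $[0,1]$, then $\Pr[tM_t-\log t\le z]\to\exp(-e^{-z})$ for every real $z$.

**Proposition 4.** *Let $S=[0,1]$, $f(x)=(x-\frac12)^2$ and $\upsilon<\min\{\gamma/2,\frac12-\tau\}$. If $r_k$ is given by* (1) *with $0<\sigma\le2$, then both conclusions of Theorem 2 fail.*

**Proof.** Take a closed interval $I$ of positive length inside $\big(\frac12+\upsilon,\ \min\{\frac{1+\gamma}2,1-\tau\}\big)$. Since $y_k\to y_\gamma=\gamma^2/4$, with probability tending to 1 all sample points in $I$ belong to the reduced sample.

Put $t=kN$. Then $r_k=\sigma(\log t)/(2t)\le(\log t)/t$, so $\Pr[M_t>r_k]\ge1-e^{-1}+o(1)$. The $t+1$ lengths are exchangeable. Hence the index $J$ of the longest interval, counted from the left, is uniform and independent of $M_t$. By the Glivenko–Cantelli theorem, the right endpoint $x$ of that interval satisfies $x-J/t\to0$ almost surely. So, with probability at least $(1-e^{-1})m(I)+o(1)$, the point $x$ is a reduced sample point in $I$ with a gap longer than $r_k$ on its left.

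In that event, once $r_k<\upsilon$, the cluster of $x$ lies in $[x,1]$. Its seed is then of type (b) and is no higher than $x$, so it is $x$ itself. By the choice of $I$, a search is started there. Thus the second conclusion of Theorem 2 fails, and so does the first, which implies it. □

## 4. Concluding remarks

The proof of Theorem 2 consists of one union bound and one application of the mean value theorem. It needs no second derivatives, no partition of $S$, and no volume estimate involving $f$. As a by-product, its exceptional null set is the same for all $f$ and $P$ that satisfy the hypotheses.

The proof also uses little of the method. Under (A1), it applies to any rule that starts finitely many searches per iteration, from sample points in $S_\tau$ that satisfy (2) and are at distance at least $\upsilon$ from $X^*$. Multi Level Single Linkage with these two safeguards is such a rule.

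Some limits should be noted. The original argument gives a polynomial rate for the probability of a search away from the stationary points. That rate is not part of the theorem, and we have not derived it. Proposition 4 concerns dimension one only, so a smaller constant may suffice in higher dimensions. We have not treated the corresponding results of RKT for Mode Analysis.
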